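# A SHORT CONVERGENCE PROOF FOR THE ALTERNATE UPDATING METHOD IN SECOND-ORDER LEAST SQUARES ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear regression, the second-order least squares (SLS) estimator minimizes a non-convex quartic polynomial. Wang, Kong and Wang introduced an alternate updating (AU) method for this problem. For positive definite weights, a design matrix of full column rank and a feasible initial point, they proved that the iterates are bounded, that successive differences vanish, and that every accumulation point is first-order stationary. This paper gives a short, self-contained proof of their theorem under the same assumptions. First, we write the proximal step as a linear equation in the gradient of the whole objective. Second, we derive both the optimality theory and the convergence from this equation and one Taylor estimate. Finally, the same equation shows that the rank assumption can be dropped.

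**Key words:** *second-order least squares estimation, alternate updating method, backtracking, first-order stationary point*

**Mathematics Subject Classification:** *65K05, 90C26, 90C30*

## 1 Introduction

Ordinary least squares fits only the conditional mean of a response. The SLS estimation fits its second conditional moment as well. It arose in Wang's work on measurement error models [10]. Wang and Leblanc [11] developed it for general nonlinear regression and showed that, with optimal weights and under regularity conditions, it can be asymptotically more efficient than ordinary least squares when the error has a nonzero third moment.

The SLS objective is non-convex even for a linear model, and its gradient is not globally Lipschitz continuous. Wang, Kong and Wang [12] proposed the AU method to minimize it. The method alternates a proximal gradient step in the regression parameter with exact minimization in the variance, and chooses the proximal parameter by backtracking. Their main result is the convergence theorem [12, Theorem 4.2]. Its proof, the only one known to us, rests on three earlier theorems of that paper, concerning coerciveness, a global optimality condition and the line search.

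That proof follows the analysis of Chen, Lu and Pong [3, Appendix A], who require a Lipschitz gradient only on a neighborhood of a level set. Kanzow and Mehlitz [5] and De Marchi and Themelis [4] later analyzed proximal gradient methods under local assumptions. These works allow a nonsmooth proximal term, so they must compare values of the subproblems and pass to limits in the subproblems or in subdifferentials. Their algorithms do not include the variance update of the AU method.

In this paper, we avoid that machinery. The proximal term of the AU method is a convex quadratic with a constant Hessian $H$. Each trial step $d$ therefore solves

$$(H+LI)d=-\nabla_\beta Q,$$

where $Q$ is the whole objective and $L$ is the proximal parameter. This one equation bounds the step, gives descent, bounds the gradient by the step, and identifies the stationary points. With positive definite weights, a full-rank design and a feasible initial point, it yields all four assertions of [12, Theorem 4.2], together with termination of the line search. It also removes the rank assumption. No result of [12] or of the other references is used in the proofs.

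The ingredients are classical, and the contribution is to reduce the theorem to them. The equation above is a rearrangement of the closed-form update in [12]. Steps of this form go back to Levenberg [7] and Marquardt [8]; see [6], [9] for recent analyses. Bounding a backtracking parameter by a Taylor estimate is the standard argument associated with Armijo [1]. The use of a neighborhood of the level set comes from [3], and the estimate for the variance update appears in [12].

Section 2 sets up the problem and proves that its level sets are compact. Section 3 derives the step equation and characterizes the stationary points. Section 4 proves the convergence of the AU method, and Section 5 concludes.

## 2 The SLS Estimation and Optimization Model

Fix data $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, and let $X=[\mathbf x_1,\dots,\mathbf x_n]^T$. We write $s$ for the variance parameter $\sigma^2$, and put $\gamma=(\beta,s)$ and $D=\mathbb R^p\times[0,\infty)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. The SLS problem is

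$$\min_{\gamma\in D}\ Q(\gamma):=\sum_{i=1}^n\rho_i(\gamma)^TW_i\,\rho_i(\gamma),\qquad \rho_i(\gamma)=\begin{pmatrix}y_i-\mathbf x_i^T\beta\\ y_i^2-(\mathbf x_i^T\beta)^2-s\end{pmatrix}.\tag{2.1}$$

**Assumption 1.** The $2\times2$ weight matrices $W_i$ are symmetric and positive definite.

**Assumption 2.** The matrix $X$ has full column rank.

Assumption 1 is in force throughout, as in [12]. Assumption 2 is obtained in [12, Section 2] from a statistical regularity condition for large $n$, and is used there to prove coerciveness.

Following [12], split $Q=h+g$, where

$$h(\beta)=\sum_{i=1}^n(W_i)_{1,1}(y_i-\mathbf x_i^T\beta)^2,\qquad g(\gamma)=Q(\gamma)-h(\beta).$$

Set

$$H=\nabla^2h=2\sum_{i=1}^n(W_i)_{1,1}\mathbf x_i\mathbf x_i^T\succeq0,\qquad w=\sum_{i=1}^n(W_i)_{2,2}>0.$$

The function $Q$ is a nonnegative polynomial. For fixed $\beta$, it is a quadratic in $s$ with leading coefficient $w$, so it has a unique minimizer $s^*(\beta)$ on $[0,\infty)$.

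**Theorem 2.1.** *Under Assumptions 1 and 2, the level set $\{\gamma\in D:Q(\gamma)\le a\}$ is compact for every $a\in\mathbb R$.*

*Proof.* The set is closed. Let $\lambda>0$ be the smallest eigenvalue among all the $W_i$. On the set, $\lambda\|\rho_i(\gamma)\|^2\le a$ for every $i$. The first entry of $\rho_i$ thus bounds $\mathbf x_i^T\beta$, and the second entry then bounds $s$. Since $X$ is injective, the bound on $X\beta$ bounds $\beta$. □

## 3 Optimality

For $\gamma=(\beta,s)\in D$ and $L>0$, define the proximal gradient point

$$P_L(\gamma)=\arg\min_{u\in\mathbb R^p}\Big\{h(u)+\langle\nabla_\beta g(\gamma),u-\beta\rangle+\frac L2\|u-\beta\|^2\Big\}.\tag{3.1}$$

The function in braces is a strongly convex quadratic, so its minimizer exists and is unique. Completing the square gives $P_L(\gamma)=\operatorname{prox}_{\frac1Lh}\big(\beta-\frac1L\nabla_\beta g(\gamma)\big)$. The following is therefore [12, Definition 3.3].

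**Definition 3.1.** A point $\widehat\gamma=(\widehat\beta,\widehat s)\in D$ is a *first-order stationary point* of problem (2.1) if $\widehat s=s^*(\widehat\beta)$ and there is $\widehat L>0$ such that $P_L(\widehat\gamma)=\widehat\beta$ for all $L\ge\widehat L$.

The next lemma is the only place where the splitting $Q=h+g$ is needed.

**Lemma 3.2.** *Let Assumption 1 hold. For $\gamma=(\beta,s)\in D$ and $L>0$, put $d=P_L(\gamma)-\beta$ and $v=\nabla_\beta Q(\gamma)$. Then*

$$(H+LI)d=-v.\tag{3.2}$$

*Consequently,*

$$\langle v,d\rangle\le-L\|d\|^2\qquad\text{and}\qquad L\|d\|\le\|v\|\le(\|H\|+L)\|d\|.\tag{3.3}$$

*Proof.* The gradient of the function in (3.1) vanishes at $u=\beta+d$, that is,

$$\nabla h(\beta)+Hd+\nabla_\beta g(\gamma)+Ld=0.$$

This is (3.2). The eigenvalues of the symmetric matrix $H+LI$ lie in $[L,\|H\|+L]$, which gives (3.3). □

**Theorem 3.3.** *Under Assumption 1, a point $\widehat\gamma\in D$ is first-order stationary if and only if*

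$$\nabla_\beta Q(\widehat\gamma)=0\qquad\text{and}\qquad\widehat s=s^*(\widehat\beta).\tag{3.4}$$

*Proof.* By (3.3), for every $L>0$ we have $d=0$ if and only if $v=0$. □

A global minimizer of (2.1) plainly satisfies (3.4), so Theorem 3.3 contains the optimality theorem [12, Theorem 3.4], with any $\widehat L>0$. Since $Q$ is convex in $s$, condition (3.4) is just the usual first-order condition on $D$. Thus Definition 3.1 is equivalent to standard stationarity, although it is described as stronger in [12]. Both implications already appear in the discussion after [12, Definition 3.3], and such an equivalence is well known for convex proximal terms [2, Chapter 10].

## 4 Alternate Updating Method

We recall the method of [12]. The variance is minimized over $s\ge0$ at the new trial value of $\beta$, in agreement with the closed-form update given there.

---

**Algorithm 1** The AU method

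**Initialization:** Fix $0<L_{\min}<L_{\max}$, $\alpha>1$, $c>0$ and $\gamma_0=(\beta_0,s_0)\in D$. Set $k=0$.

**Step 1:** Pick any $L\in[L_{\min},L_{\max}]$.

**(1a)** Compute $\beta^+=P_L(\gamma_k)$ and $s^+=s^*(\beta^+)$.

**(1b)** Accept the trial and go to Step 2 if

$$Q(\beta^+,s^+)\le Q(\beta_k,s_k)-\frac c2\|\beta^+-\beta_k\|^2-w(s^+-s_k)^2.\tag{4.1}$$

**(1c)** Otherwise reject the trial, replace $L$ by $\alpha L$, and return to (1a).

**Step 2:** Set $L_k=L$ and $\gamma_{k+1}=(\beta^+,s^+)$. Increase $k$ by one and return to Step 1.

---

Under Assumptions 1 and 2, the set $S=\{\gamma\in D:Q(\gamma)\le Q(\gamma_0)\}$ is compact by Theorem 2.1. Hence the constants

$$G=\max_{\gamma\in S}\|\nabla_\beta Q(\gamma)\|,\qquad C=\max_{\operatorname{dist}(\gamma,S)\le1}\|\nabla^2_\beta Q(\gamma)\|,\qquad \overline L=\max\Big\{L_{\max},\,G,\,\frac{C+c}2\Big\}$$

are finite.

**Theorem 4.1.** *Under Assumptions 1 and 2, every line search in Algorithm 1 terminates, and the following hold for all $k\ge0$:*

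*(i) $\gamma_k\in S$;*

*(ii) $L_k\le\alpha\overline L$;*

*(iii) at most $\lceil\log_\alpha(\overline L/L_{\min})\rceil$ trials are rejected in iteration $k$.*

*Proof.* We show that a trial from $\gamma=(\beta,s)\in S$ with $L\ge\overline L$ is always accepted. Let $d$ and $v$ be as in Lemma 3.2. By (3.3), $\|d\|\le G/L\le1$, so Taylor's formula and (3.3) give

$$Q(\beta+d,s)-Q(\beta,s)\le\langle v,d\rangle+\frac C2\|d\|^2\le-\Big(L-\frac C2\Big)\|d\|^2\le-\frac c2\|d\|^2.$$

The quadratic $q=Q(\beta+d,\cdot)$ attains its minimum over $[0,\infty)$ at $s^+$, and $s\ge0$. Hence

$$q(s)-q(s^+)=q'(s^+)(s-s^+)+w(s-s^+)^2\ge w(s-s^+)^2.$$

Together these two estimates give (4.1).

A line search started in $S$ therefore terminates, and by (4.1) it ends in $S$. Since $\gamma_0\in S$, this proves termination and (i). Every rejected value of $L$ is less than $\overline L$, and the first value tried lies in $[L_{\min},\overline L]$. This gives (ii). It also gives $\alpha^{J-1}L_{\min}<\overline L$ when $J\ge1$ trials are rejected, which is (iii). □

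We now prove the main theorem, which is [12, Theorem 4.2].

**Theorem 4.2.** *Under Assumptions 1 and 2, every sequence $\{(\beta_k,s_k)\}$ generated by Algorithm 1 has the following properties:*

*(i) it is bounded;*

*(ii) $\|\beta_{k+1}-\beta_k\|\to0$ and $|s_{k+1}-s_k|\to0$;*

*(iii) $L_k\|\beta_{k+1}-\beta_k\|^2\to0$, and also $L_k\|\beta_{k+1}-\beta_k\|\to0$;*

*(iv) each of its accumulation points is a first-order stationary point of problem (2.1).*

*Proof.* (i) The iterates lie in the compact set $S$.

(ii) Summing (4.1) and using $Q\ge0$, we get

$$\sum_{k=0}^\infty\Big(\frac c2\|\beta_{k+1}-\beta_k\|^2+w(s_{k+1}-s_k)^2\Big)\le Q(\gamma_0),$$

so the terms of the series tend to zero.

(iii) This follows from (ii), since $L_k\le\alpha\overline L$.

(iv) By (3.3) and (ii),

$$\|\nabla_\beta Q(\gamma_k)\|\le(\|H\|+\alpha\overline L)\,\|\beta_{k+1}-\beta_k\|\to0.$$

By construction, $Q(\beta_k,s_k)\le Q(\beta_k,t)$ for all $t\ge0$ and $k\ge1$. By continuity, an accumulation point $\widehat\gamma\in S$ therefore satisfies $\nabla_\beta Q(\widehat\gamma)=0$ and $Q(\widehat\beta,\widehat s)\le Q(\widehat\beta,t)$ for all $t\ge0$. This is (3.4), and Theorem 3.3 applies. □

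Equation (3.2) also covers collinear designs, including the case $p>n$.

**Corollary 4.3.** *Let $V$ be the span of $\mathbf x_1,\dots,\mathbf x_n$. Theorems 4.1 and 4.2 hold under Assumption 1 alone, with $S$ replaced by $S'=\{(\beta,s)\in S:\beta-\beta_0\in V\}$ in their statements and in the definitions of $G$ and $C$.*

*Proof.* The proofs use only that $S$ is compact, contains $\gamma_0$, and is preserved by accepted steps. Clearly $\gamma_0\in S'$. The proof of Theorem 2.1 bounds $X\beta$ and $s$ on $S$ without Assumption 2. Since $X$ is injective on $V$, the closed set $S'$ is bounded. Finally, $Q$ depends on $\beta$ only through $X\beta$, so $v\in V$. The range of $H$ also lies in $V$, and (3.2) gives $Ld=-v-Hd\in V$. Thus accepted steps preserve $S'$. □

**Remark 4.4.** The table shows what replaces each part of the original proof.

| Step | Argument in [12] | Argument here |
|---|---|---|
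| Compact level sets | Two cases and limits of ratios of residuals | The bound $\lambda\Vert\rho_i\Vert^2\le Q$ |
| Optimality condition | A majorizing function, a quadratic inequality locating its minimizer, and strong convexity | $d=0$ if and only if $v=0$ |
| Line search | A second quadratic inequality, separate bounds on $h$, $\nabla g$ and $\nabla^2g$, and a comparison of model values | One Taylor estimate for $Q$ |
| Accumulation points | A limit in the subproblems along a shifted subsequence, and an appeal to the optimality theorem | Continuity of $Q$ and $\nabla_\beta Q$ |

The present proof also needs neither the contradiction argument for the inner loop nor the comparison of rejected and accepted trial points used in [5, Lemma 3.3 and Proposition 3.5]. This economy relies on $h$ being a convex quadratic, and it does not replace the nonsmooth theory of [3], [4], [5].

## 5 Conclusions

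The proximal step of the AU method is a regularized gradient step for the whole SLS objective, with a fixed positive semidefinite matrix. In this form, the convergence theorem of Wang, Kong and Wang follows from a compact level set, one Taylor estimate and a telescoping sum. The result holds for positive definite weights, any feasible initial point and any design matrix. As in [12], it asserts that accumulation points are stationary, and not that they are global minimizers.
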